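# A Short Convergence Proof for One-Class Leveraging

Claude

*Autonomous unpublished manuscript*

Abstract— **We give an elementary proof that the one-class leveraging algorithm of Rätsch, Mika, Schölkopf and Müller solves the one-class linear program with any τ-optimal base learner. The barrier objective decreases in every step of the algorithm, including the step that lowers the barrier parameter. It therefore suffices to inspect the iterations in which this parameter is lowered, and a single Taylor expansion supplies all the estimates. The proof uses no duality, no convergence theorem for barrier methods, and no convergence result for a fixed barrier parameter. It also applies to infinite hypothesis sets and yields an iteration bound.**

Keywords—**Boosting, one-class classification, barrier methods, Frank–Wolfe algorithm, convergence**

## I. INTRODUCTION

Boosting [1] builds a predictor by repeatedly calling a base learner on reweighted data. One-class support vector machines [2] estimate a region that contains most of an unlabeled sample. Rätsch, Mika, Schölkopf and Müller [3] combined the two. They stated the one-class problem as a linear program (LP) over convex combinations of base hypotheses and proposed a boosting-like algorithm for it. Their main result [3, Theorem 9] says that all limit points of this algorithm solve the LP, under a very weak condition on the base learner.

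The proof in [3] has three layers. Convergence for a fixed barrier parameter $\beta$ is obtained from an auxiliary function, a line-search lemma and a computation of the duality gap. A perturbation argument then addresses the change in the gradient when $\beta$ is lowered. Finally, a theorem on exponential penalty methods is invoked to pass to the limit $\beta\to0$.

We replace all three layers by following the *value* of the barrier objective instead of its gradient. Lowering $\beta$ may move the gradient considerably, but it can only lower the value. The values thus form one monotone sequence over the entire run, and any subsequence identifies its limit.

The ingredients are classical. The descent and gap inequalities below are those of the Frank–Wolfe method [4], [5]. Monotonicity in a smoothing parameter, and the argument that a feedback rule for this parameter must fire infinitely often, are known from smoothing methods for minimax problems (see [6] and especially [7]). Our contribution is to show that these alone prove the theorem of [3].

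Section II states the LP and its barrier objective. Section III discusses related analyses, recalls the algorithm and proves the theorem. Section IV concludes. The notation is collected in Appendix I.

## II. THE ONE-CLASS LP AND ITS BARRIER OBJECTIVE

### A. The Linear Program

Fix a sample $\mathbf x_1,\dots,\mathbf x_N$ and $\nu\in(0,1)$. Let $\mathcal H$ be a non-empty set of real-valued hypotheses, and let $B>0$ satisfy $|h(\mathbf x_n)|\le B$ for all $h\in\mathcal H$ and all $n$. For $\mathbf d\in\mathbb R^N$ we write $\langle\mathbf d,f\rangle=\sum_n d_nf(\mathbf x_n)$.

For finite $\mathcal H$, put $f_{\mathbf w}=\sum_{h\in\mathcal H}w_hh$. The one-class LP [3, Eq. (11)] is

$$
\begin{array}{ll}
\min\limits_{\mathbf w\ge\mathbf 0,\ \boldsymbol\xi\ge\mathbf 0,\ \rho\in\mathbb R} & -\nu\rho+\frac1N\sum_{n=1}^N\xi_n\\[2pt]
\text{s.t.} & f_{\mathbf w}(\mathbf x_n)\ge\rho-\xi_n,\quad n=1,\dots,N,\\
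& \|\mathbf w\|_1=1 .
\end{array}\tag{1}
$$

The best slack variables are $\xi_n=[\rho-f_{\mathbf w}(\mathbf x_n)]_+$, where $[z]_+=\max(z,0)$. So (1) amounts to minimizing

$$
E_0(\rho,f)=-\nu\rho+\frac1N\sum_{n=1}^N[\rho-f(\mathbf x_n)]_+
$$

over $\rho\in\mathbb R$ and $f\in\operatorname{conv}\mathcal H$. This form also makes sense for infinite $\mathcal H$. Let $E^*$ be the infimum. Since $[z]_+\ge\nu z$, we have $E^*\ge-B$.

### B. The Barrier Objective

For $\beta>0$, replace $[z]_+$ by its standard smooth approximation (cf. [8])

$$
s_\beta(z)=\beta\log\bigl(1+e^{z/\beta}\bigr)=[z]_++\beta\log\bigl(1+e^{-|z|/\beta}\bigr).\tag{2}
$$

This gives

$$
E_\beta(\rho,f)=-\nu\rho+\frac1N\sum_{n=1}^Ns_\beta\bigl(\rho-f(\mathbf x_n)\bigr),
$$

which is the barrier objective [3, Eq. (18)] without an additive term $\beta$ that does not affect the iterates.

We need two properties of $s_\beta$. First, the last term of (2) is at most $\beta$, and both of its factors are positive and non-decreasing in $\beta$. Hence

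$$
E_0\le E_{\beta'}\le E_\beta\le E_0+\beta\qquad\text{for }0<\beta'\le\beta.\tag{3}
$$

Second, with $\sigma(z)=1/(1+e^{-z})$ and $\sigma'=\sigma(1-\sigma)\le\frac14$, we have

$$
s_\beta'(z)=\sigma(z/\beta),\qquad 0\le s_\beta''(z)\le\frac1{4\beta}.\tag{4}
$$

## III. CONVERGENCE OF LEVERAGING

### A. Related Approaches

We know of no proof of the theorem other than the one in [3], but several similar algorithms have been analyzed since. Shalev-Shwartz and Singer [9] maximize a smoothed soft margin by a boosting algorithm that Mitsuboshi, Hatano and Takimoto [10] identify as a Frank–Wolfe method. There the smoothing parameter is fixed in advance, and the analysis combines Fenchel duality with a recursion for the error.

Yurtsever et al. [11] lower the smoothing parameter on a prescribed schedule, which is adapted to the accuracy of the oracle when the oracle makes multiplicative errors. Dvurechensky et al. [12] update the parameter of a self-concordant barrier whenever the Frank–Wolfe gap is small, and they add up complexity bounds for the inner loops.

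These results do not cover the algorithm of [3] with an arbitrary function $\tau$. The argument below does, and it needs no dual problem, no solution of a recursion and no bound for an inner loop.

### B. The Algorithm

---

**Algorithm 1** One-class leveraging [3]

**given** $c\in(0,1)$, $\beta_1>0$ and $f_1\in\operatorname{conv}\mathcal H$

**for** $t=1,2,\dots$

1. Set $d^t_n=\frac1N\,\sigma\bigl((\rho_t-f_t(\mathbf x_n))/\beta_t\bigr)$, choosing $\rho_t$ so that $\sum_nd_n^t=\nu$.
2. Call the base learner on $\mathbf d^t$ to get $h_t\in\mathcal H$, and put $g_t=\langle\mathbf d^t,h_t-f_t\rangle$.
3. If $g_t\le\beta_t$, set $\beta_{t+1}=c\beta_t$. Otherwise set $\beta_{t+1}=\beta_t$.
4. Let $f_{t+1}$ minimize $E_{\beta_{t+1}}(\rho_t,\cdot)$ over $\{f_t+\lambda(h_t-f_t):\lambda\in[0,1]\}$.

---

We call iteration $t$ a *reduction* if $g_t\le\beta_t$. For finite $\mathcal H$, let $\mathbf w^t$ be the vector of convex weights that the algorithm maintains, so that $f_t=f_{\mathbf w^t}$.

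In [3], a preliminary round with uniform weights produces $f_1$; we allow any starting point.¹ The factor $1/N$ in line 1 comes from differentiating $E_\beta$. It is missing from the printed pseudo-code of [3], and Appendix III treats that version as well.

The sum in line 1 increases continuously from $0$ to $1$ as a function of $\rho_t$, so $\rho_t$ exists and is unique. Moreover, $\sigma((\rho_t-B)/\beta_t)\le\nu\le\sigma((\rho_t+B)/\beta_t)$, which gives

$$
|\rho_t|\le B+\beta_1|\sigma^{-1}(\nu)|.\tag{5}
$$

The base learner is *$\tau$-optimal* [3, Eq. (23)] if, for all $t$,

$$
g_t\ge\tau(G_t),\qquad\text{where}\quad G_t=\sup_{h\in\mathcal H}\langle\mathbf d^t,h-f_t\rangle.\tag{6}
$$

By linearity, $\langle\mathbf d^t,f-f_t\rangle\le G_t$ for all $f\in\operatorname{conv}\mathcal H$. In particular $G_t\ge0$.

We assume only that $\tau$ is non-decreasing on $[0,\infty)$ and that $\tau(x)>0$ for $x>0$. This includes the functions admitted in [3], which are continuous and strictly increasing with $\tau(0)=0$.

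¹ The preliminary round returns some $h\in\mathcal H$. If its line search is started from the zero function, it returns $\lambda h$ with $\lambda\in[0,1]$ instead. This also lies in $\operatorname{conv}\mathcal H$, because [3] assumes $-h\in\mathcal H$.

### C. Proof of Convergence

Write $e_t=E_{\beta_t}(\rho_t,f_t)$. We expand the barrier objective around the current iterate.

*Lemma 1:* For all $t$, $\rho$ and $f$,

$$
E_{\beta_t}(\rho,f)=e_t-\langle\mathbf d^t,f-f_t\rangle+R\qquad\text{with}\quad 0\le R\le\frac{\max_nu_n^2}{8\beta_t},
$$

where $u_n=(\rho-\rho_t)-(f-f_t)(\mathbf x_n)$.

*Proof:* Apply Taylor's theorem to each summand. By (4),

$$
E_{\beta_t}(\rho,f)=e_t-\nu(\rho-\rho_t)+\sum_nd_n^tu_n+R
$$

with $R$ in the stated range. The linear terms in $\rho-\rho_t$ cancel because $\sum_nd^t_n=\nu$. ■

The following statement contains [3, Theorem 9].

*Theorem 2:* If the base learner is $\tau$-optimal, then $E_0(\rho_t,f_t)\to E^*$. If $\mathcal H$ is finite, then every limit point of the output of Algorithm 1 solves (1).

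*Proof:* We show that $e_t$ never increases, that reductions never stop, and that $e_t\to E^*$ along the reductions.

*(i) Monotonicity.* Let $\lambda\in[0,1]$ and $f=f_t+\lambda(h_t-f_t)$. Then

$$
e_{t+1}\le E_{\beta_{t+1}}(\rho_t,f_{t+1})\le E_{\beta_{t+1}}(\rho_t,f)\le E_{\beta_t}(\rho_t,f)\le e_t-\lambda g_t+\frac{\lambda^2B^2}{2\beta_t}.\tag{7}
$$

The four inequalities follow, in order, from Lemma 1 at iteration $t+1$, from the line search, from (3), and from Lemma 1 with $|u_n|\le2\lambda B$. Taking $\lambda=0$ gives $e_{t+1}\le e_t$. Also $e_t\ge E^*$ by (3).

*(ii) There are infinitely many reductions.* Otherwise $g_t>\beta_t=\beta$ for some fixed $\beta>0$ and all large $t$. With $\lambda=\min(1,\beta^2/B^2)$, (7) then gives $e_{t+1}\le e_t-\lambda\beta/2$ for all large $t$, contradicting $e_t\ge E^*$. Consequently $\beta_t\to0$.

*(iii) The limit.* For every $\rho\in\mathbb R$ and $f\in\operatorname{conv}\mathcal H$, Lemma 1 and (3) give

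$$
e_t\le E_{\beta_t}(\rho,f)+\langle\mathbf d^t,f-f_t\rangle\le E_0(\rho,f)+\beta_t+G_t .
$$

Taking the infimum, we obtain

$$
E^*\le E_0(\rho_t,f_t)\le e_t\le E^*+\beta_t+G_t.\tag{8}
$$

Along the reductions, $\tau(G_t)\le g_t\le\beta_t\to0$. This forces $G_t\to0$ there, since $G_t\ge\varepsilon>0$ implies $\tau(G_t)\ge\tau(\varepsilon)>0$. Thus a subsequence of $(e_t)$ tends to $E^*$. By monotonicity the whole sequence does, and (8) yields $E_0(\rho_t,f_t)\to E^*$.

Finally, let $\mathcal H$ be finite, and take a subsequence along which the output ($\mathbf w^t$ or $f_t$) converges. By (5) and the compactness of the simplex, we may refine it so that $(\mathbf w^t,\rho_t)\to(\mathbf w,\rho)$. By continuity, $E_0(\rho,f_{\mathbf w})=E^*$. Hence $\mathbf w$, $\rho$ and $\xi_n=[\rho-f_{\mathbf w}(\mathbf x_n)]_+$ solve (1). ■

The third inequality in (7) takes the place of the perturbation argument in [3]. That argument is delicate, because the pattern weights do not vary uniformly little. At fixed $\rho$, a pattern with $f(\mathbf x_n)-\rho=\beta$ has its weight changed from $\sigma(-1)/N$ to $\sigma(-1/c)/N$ by a reduction, however small $\beta$ is. Our proof never compares weights from different iterations.

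### D. Two Consequences

*D.1 Other updates.* Line 4 enters only through the second inequality of (7). Theorem 2 therefore holds for any choice of $f_{t+1}\in\operatorname{conv}\mathcal H$ that does at least as well as the line search. An example is the re-optimization of all hypothesis weights selected so far.

*D.2 An iteration bound.* Counting the iterations in step (ii) gives a rate of order $\varepsilon^{-2}$, as is known for the algorithms in [9]–[12]. Algorithm 1 attains it without knowing $\varepsilon$ or the quality of the base learner.

*Corollary 3:* Suppose (6) holds with $\tau(x)=\delta x$ for some $\delta\in(0,1]$. Put

$$
K=\max\Bigl\{\frac{1+1/\delta}{c},\ 1+\frac{2B}{\beta_1}\Bigr\},
$$

and let $0<\varepsilon<K\beta_1$. Then $E_0(\rho_t,f_t)\le E^*+\varepsilon$ for all

$$
t>\Bigl\lceil\log_{1/c}\frac{K\beta_1}{\varepsilon}\Bigr\rceil+\frac{8B^2K^3}{(1-c^2)\,\varepsilon^2}.\tag{9}
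$$

Appendix II contains the proof.

## IV. CONCLUSION

One-class leveraging is a descent method in all three of its variables: the combined hypothesis, the threshold and the barrier parameter. An iteration that keeps $\beta$ makes progress bounded below in terms of $\beta$. An iteration that lowers $\beta$ certifies a bound on the error, and monotonicity preserves that bound from then on.

The convergence of the objective values requires neither finiteness nor complementation closure of $\mathcal H$. In this sense the theorem extends to infinite hypothesis sets, a direction proposed in [3].

## APPENDIX

### I. Notation

| Symbol | Meaning |
|---|---|
| $\mathcal H$, $B$ | hypothesis set and a bound for it on the sample |
| $E_0$, $E^*$ | LP objective with optimal slacks, and its infimum |
| $E_\beta$, $e_t$ | barrier objective, and its value at iteration $t$ |
| $f_t$, $\rho_t$, $\mathbf d^t$ | combined hypothesis, threshold and pattern weights |
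| $\beta_t$, $c$ | barrier parameter and its reduction factor |
| $g_t$, $G_t$ | achieved and best possible value of $\langle\mathbf d^t,h-f_t\rangle$ |

### II. Proof of Corollary 3

We first show that

$$
e_t-E^*\le K\beta_t\qquad\text{for all }t.\tag{10}
$$

If no reduction precedes $t$, then $\beta_t=\beta_1$. Monotonicity, Lemma 1 and (3) give $e_t\le e_1\le E_{\beta_1}(0,f_1)\le B+\beta_1$, and (10) follows from $E^*\ge-B$.

Otherwise let $r<t$ be the last reduction before $t$. Then $\beta_r=\beta_t/c$ and $G_r\le\beta_r/\delta$. So (8) gives $e_t\le e_r\le E^*+(1+1/\delta)\beta_t/c$, which proves (10).

Now consider the iterations in which $\beta_t$ has a given value $\beta$. Exactly one of them is a reduction. In each of the others we have $\beta<g_t\le2B$. We may therefore take $\lambda=\beta^2/(4B^2)$ in (7) and get $e_t-e_{t+1}\ge\beta^3/(8B^2)$. By (10), there are at most $8B^2K/\beta^2$ such iterations.

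There are $\lceil\log_{1/c}(K\beta_1/\varepsilon)\rceil$ values $\beta=c^k\beta_1$, $k\ge0$, that exceed $\varepsilon/K$. The sum of $\beta^{-2}$ over them is at most $K^2/((1-c^2)\varepsilon^2)$. Hence the right-hand side of (9) bounds the number of iterations with $\beta_t>\varepsilon/K$. All later iterations satisfy $E_0(\rho_t,f_t)\le e_t\le E^*+\varepsilon$ by (10). ■

### III. The Normalization of the Pattern Weights

The objective [3, Eq. (18)] contains the factor $1/N$. The weights in [3, Eq. (20)] and in the printed pseudo-code do not, although they are still required to sum to $\nu$. Algorithm 1 restores the factor. There are two other readings, and our proof covers both.

*Unscaled weights that sum to $N\nu$.* Dividing the weights by $N$ gives Algorithm 1 with the test $g_t\le\beta_t/N$ and with $\tau(x)$ replaced by $\tau(Nx)/N$. In step (ii), take $\lambda=\min(1,\beta^2/(NB^2))$, which gives the decrease $\lambda\beta/(2N)$. The rest of the proof is unchanged, so Theorem 2 holds.

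*Unscaled weights that sum to $\nu$, as printed.* This is the previous case with $\nu/N$ in place of $\nu$. The limit points therefore solve (1) with parameter $\nu/N$.

The difference matters. Let $N=4$, $\nu=3/4$ and $\mathcal H=\{h,-h\}$, where $h$ takes the values $1,1,1,-1$ on the sample. With parameter $\nu/N=3/16$, we have for $|a|\le1$

$$
E_0(\rho,ah)\ge-\tfrac3{16}\rho+\tfrac14\bigl[\rho+|a|\bigr]_+\ge\tfrac3{16}|a|,
$$

and $E_0(0,0)=0$. So $f=0$ is the only optimal function. With parameter $3/4$ it is not optimal, because $E_0(\rho,0)\ge0$ for all $\rho$ while $E_0(1,h)=-1/4$. Thus [3, Theorem 9] has to be read with one of the two consistent normalizations, and it is proved above for both.
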